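# Sharp Bounds under ETH for Computing the Domination Number of Planar Central Similarity Proximity Catch Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceyhan and Priebe (2005) based a test of spatial segregation on the domination number of the $r$-factor proximity catch digraph. They noted that this number is computable in polynomial time, and stated that the same task is NP-hard for the central similarity digraph with expansion parameter $\tau$. In this article, we determine how far the polynomial bound extends to the latter family, for fixed rational $\tau$. For $n$ points in the plane and $\tau\ge1$, a minimum dominating set can be found in polynomial time. For $0<\tau<1$, it can be found in time $n^{O(\tau^{-1}\log n)}$, up to a factor polynomial in the input length. Under the Exponential Time Hypothesis (ETH), this exponent is optimal to within an absolute constant factor for every such $\tau$. Thus, under ETH, the planar problem is never NP-hard, and its complexity jumps at $\tau=1$. In each fixed dimension $d\ge3$, the decision problem is NP-complete for every rational $\tau>0$.

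## 1 Introduction

A *proximity map* $N$ assigns to each point $x$ a region $N(x)$ containing $x$. The *proximity catch digraph* of a finite set $\mathcal X$ has an arc from $x$ to $z$ when $z\in N(x)$, and then $x$ *dominates* $z$. For $S\subseteq\mathcal X$, write $N(S)=\bigcup_{s\in S}N(s)$. The set $S$ is *dominating* if $\mathcal X\subseteq N(S)$. The *domination number* $\gamma(\mathcal X)$ is the least size of a dominating set.

To use $\gamma$ as a test statistic, one must compute it. For the $r$-factor map in a triangle, $\gamma\le3$, so exhaustive search takes polynomial time. Ceyhan and Priebe (2005, Section 7.1) count this as an advantage over the *central similarity map* $N^\tau$, for which $\gamma$ can be as large as $n=|\mathcal X|$. They state, without proof and without specifying the dimension, that finding a minimum dominating set for $N^\tau$ is NP-hard.

We obtain the following classification, where $c_1,c_2>0$ are absolute constants.

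| Dimension | Parameter | Complexity |
|---|---|---|
| $2$ | $\tau\ge1$ | polynomial (Theorem 1) |
| $2$ | $0<\tau<1$ | solvable in time $O^*(n^{c_1\tau^{-1}\log n})$ (Theorem 1) |
| $2$ | $0<\tau<1$ | not solvable in time $O^*(n^{c_2\tau^{-1}\log n})$, under ETH (Theorem 2) |
| $d\ge3$ | $\tau>0$ | NP-complete (Theorem 3) |

The main result is the planar lower bound. It has the correct order as $\tau\to0$, and it does not weaken as $\tau\to1$.

Throughout, $\tau$ is a fixed positive rational number and $n\ge2$. The data are given by rational barycentric coordinates and lie in the interior of the triangle or simplex. The notation $O^*$ hides a polynomial in the input length, which may depend on $\tau$. Constants in $O(\cdot)$ are absolute, and logarithms are to base 2.

ETH asserts that, for some $\epsilon>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\epsilon\nu})$. It implies that, for some $\delta_0>0$, 3-colorability of $\nu$-vertex graphs cannot be decided in time $O(2^{\delta_0\nu})$ (Impagliazzo et al. (2001)).

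## 2 The Central Similarity Maps and the Corresponding Cells

Identify the plane with $\Pi=\{z\in\mathbb R^3:z_1+z_2+z_3=1\}$ and the triangle with $T=\{z\in\Pi:z\ge0\}$. Vector inequalities are coordinatewise. Put $\mathbf 1=(1,1,1)$ and $h(z)=\min_jz_j$. In these coordinates the central similarity region is

$$N^\tau(x)=\{z\in T:\ z\ge x-\tau h(x)\mathbf 1\}.\tag{1}$$

Thus $N^1(x)$ is the largest positive homothet of $T$ that lies in $T$ and has center of mass $x$. The region $N^\tau(x)$ is its dilation by $\tau$ about $x$, clipped to $T$. See Ceyhan and Priebe (2003) for $\tau=1$, Ceyhan et al. (2007) for $\tau\le1$, and Ceyhan (2011) for general $\tau$. Since coordinates sum to one, for $x,z\in\Pi$ we have

$$z\ge x-\varrho\mathbf 1\ \Longrightarrow\ z\le x+2\varrho\mathbf 1\ \text{ and }\ h(x)-\varrho\le h(z)\le h(x)+2\varrho.\tag{2}$$

For $a\in\mathbb R^3$, let $\Delta(a)=\{z\in\Pi:z\ge a\}$. Fix a minimum dominating set $S$. For $s\in S$ put $a^0_j(s)=\max(s_j-\tau h(s),0)$, so that $N^\tau(s)=\Delta(a^0(s))$. By minimality, none of these triangles contains another. Decrease all the numbers $a_j^0(s)$ slightly, to obtain vectors $a(s)$ such that

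- $\mathcal X\cap\Delta(a(s))=\mathcal X\cap N^\tau(s)$;
- the center of mass $o(s)$ of $\Delta(a(s))$ is interior to $T$;
- for $s\ne s'$, we have $a(s')\not\le a(s)$ and $a_j(s)\ne a_j(s')$ for every $j$.

For $u\in\mathbb R^3$ let $\delta_s(u)=\max_j(a_j(s)-u_j)$. The *cell* of $s$ is

$$R(s)=\{z\in T:\ \delta_s(z)\le\delta_{s'}(z)\text{ for all }s'\in S\}.$$

Let $\pi$ be the projection of $\mathbb R^3$ onto $\Pi$ along $\mathbf 1$.

**Lemma 1:** (a) If $u\ge x$ for some $x\in\mathcal X$, and $\pi(u)\in R(s)$, then $a(s)\le u$. In particular, $\mathcal X\cap R(s)\subseteq N^\tau(s)$.

(b) The cells are simple polygons with disjoint interiors, and every ray from $o(s)$ meets $\partial R(s)$ exactly once. No point lies in more than three cells.

**Proof:** (a) Some $s'\in S$ dominates $x$, so $\delta_{s'}(u)\le0$. Translation along $\mathbf 1$ changes all the functions $\delta$ by the same amount. Hence $\delta_s(u)\le\delta_{s'}(u)\le0$.

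(b) For a direction $v$ in $\Pi$, a number $\theta\ge0$, and $s'\ne s$,

$$(\delta_{s'}-\delta_s)(o(s)+\theta v)=\max_j\bigl\{a_j(s')-a_j(s)-\theta\,(v_j-\min_i v_i)\bigr\}.$$

The maximum is positive at $\theta=0$, and each term is either strictly decreasing in $\theta$ or a nonzero constant. So if $z\in R(s)$, the half-open segment $[o(s),z)$ is interior to $R(s)$ and misses every other cell. As the functions $\delta$ are piecewise linear, the first sentence of (b) follows. Finally, if $\delta_s(z)=\delta_{s'}(z)$, the two maxima are attained at different indices $j$, and there are only three indices. $\blacksquare$

Join each $o(s)$ to every corner, of any cell, that lies on $\partial R(s)$. With the cell boundaries, these segments form a straight-line triangulation $H(S)$ of $T$.

Let $S_0$ consist of those $s$ whose cells meet $\partial T$. Let $S_{i+1}$ consist of the remaining $s$ whose cells meet a cell of $S_i$. We call these sets *layers*. Two cells that meet share a vertex of $H(S)$. Hence, if there are $m$ layers, every vertex of $H(S)$ is joined to $\partial T$ by a path of at most $2m$ edges.

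## 3 Upper Bounds in the Plane

**Proposition 1:** The decrements defining $a(s)$ can be chosen, arbitrarily small, so that there is one layer if $\tau\ge1$, and there are $O(\log n)$ layers if $1/4\le\tau<1$.

**Proof:** See Appendix. $\blacksquare$

The cells depend on the unknown solution. The next result requires only that a suitable triangulation exist.

**Proposition 2:** Let $w,\mu_1,\mu_2$ be positive integers. Suppose there exist a minimum dominating set $S$, a straight-line triangulation $H$ of $T$, and nonempty connected sets $C(s)\subseteq T$ for $s\in S$, such that

1. the sets $C(s)$ cover $\mathcal X$, and $\mathcal X\cap C(s)\subseteq N^\tau(s)$;
2. every vertex of $H$ is joined to $\partial T$ by a path of at most $w$ edges;
3. every closed edge of $H$ meets at most $\mu_1$ of the sets $C(s)$, and every closed triangular face meets at most $\mu_2$ of them.

Then a minimum dominating set can be computed from $\mathcal X,w,\mu_1,\mu_2$ in time $O^*(n^{O(w\mu_1+\mu_2)})$.

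**Proof:** See Appendix. $\blacksquare$

**Theorem 1:** For $n$ points in a triangle, a minimum dominating set for $N^\tau$ can be found in polynomial time if $\tau\ge1$, and in time $O^*(n^{c_1\tau^{-1}\log n})$ if $0<\tau<1$. The constant $c_1$ is absolute.

**Proof:** For $\tau\ge1/4$, take $H=H(S)$ and $C(s)=R(s)$. A face with vertices $o(s),v,v'$ meets only cells containing $v$ or $v'$. By Lemma 1 we may take $\mu_1=\mu_2=5$, and Propositions 1 and 2 give the result.

Now let $\tau<1/4$. Let $S$ be a minimum dominating set for $N^\tau$, and put $C(s)=N^\tau(s)$. Take $H=H(S')$, where $S'$ is a minimum dominating set for $N^{1/4}$, so that $w=O(\log n)$. We may assume $a(s')\ge s'-\frac13h(s')\mathbf 1$ for $s'\in S'$.

Fix $s'\in S'$, and suppose that $z\in N^\tau(s)\cap R(s')$ for some $s\in S$. Write $h=h(s)$ and $h'=h(s')$. Lemma 1(a), applied to $u=z+\tau h\mathbf 1\ge s$, gives $z\ge s'-(h'/3+h/4)\mathbf 1$. Also $z\ge s-(h/4)\mathbf 1$. By (2),

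$$\tfrac34h\le h(z)\le\tfrac53h'+\tfrac12h,\qquad \tfrac23h'-\tfrac14h\le h(z)\le\tfrac32h.$$

Consequently

$$h'/3\le h\le7h',\qquad\|z-s'\|_\infty\le5h',\qquad\|s-z\|_\infty\le14\tau h'.\tag{3}$$

We claim that a square of side $\tau h'$, in the coordinates $(z_1,z_3)$, contains $O(1)$ points $s\in S$ with $h'/3\le h(s)\le7h'$. The data points they dominate lie in a square of side $O(\tau h')$ and have all coordinates at least $h'/4$. Within a subsquare of side $\tau h'/8$, such data points dominate one another. So $O(1)$ data points could replace these members of $S$, and the claim follows because $S$ is minimum.

By (3), the points $s$ whose regions meet a given edge in $R(s')$ occupy $O(1/\tau)$ squares of side $\tau h'$. For a face, they occupy $O(1/\tau^2)$ squares. Proposition 2 gives time $O^*(n^{O(\tau^{-1}\log n+\tau^{-2})})$, and $n^{O(\tau^{-2})}$ is a polynomial factor. $\blacksquare$

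## 4 The Lower Bound in the Plane

It is convenient to work in a model with no corners. For $0<\tau<1$, put $\rho(p)=\tau p_3$ on the half-plane $p_3>0$ of $\Pi$. For use in Section 6 we also allow $\rho\equiv1$ on all of $\Pi$, and call this *the case $\tau=0$*. In this section we write

$$a(p)=p-\rho(p)\mathbf 1,\qquad M(p)=\Delta(a(p)).$$

*Side $j$* of $M(p)$ is the side on which $z_j=a_j(p)$. The affine map $a$ is a bijection from $\Pi$ onto a plane

$$\omega_1a_1+\omega_2a_2+\omega_3a_3=\text{const},\qquad\omega_1=\omega_2=1,\quad\omega_3=\frac{1+2\tau}{1-\tau}.\tag{4}$$

In the coordinates $x=z_1-z_2$ and $y=z_3$,

$$M(p)=\{(x,y):\ y\ge y_p-\rho(p),\ \ |x-x_p|+y-y_p\le2\rho(p)\}.\tag{5}$$

For $0<\tau<1$, dilations about $(0,0)$ preserve the catch digraph of $M$. A sufficiently strong contraction moves any finite set into the part of $T$ where $h(z)=z_3$, and there $M=N^\tau$. So it suffices to construct hard instances for $M$.

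A *wall of order $K$* is a graph of the following form. For $1\le i\le K$ and $0\le j\le K$ with $i+j$ even, it has a path, called a *rung of row $i$*, joining the *junctions* $(i,j)$ and $(i,j+1)$. The rungs are vertex-disjoint and may have any positive lengths. For $1\le i<K$ and $1\le j\le K$, a *vertical edge* joins $(i,j)$ to $(i+1,j)$. All degrees are at most three.

A *layout* of a wall gives each vertex $v$ a point $p_v$ and one or two *guards*, and gives each edge $e$ a *connector* $q_e$. Guards and connectors are called *marks*. All these points are distinct, and we require:

- **(L1)** For $e=uv$, the point $q_e$ is in the relative interiors of a side of $M(p_u)$ and a nonparallel side of $M(p_v)$. It lies in the triangle of no other vertex. Different edges at $v$ use different sides of $M(p_v)$.
- **(L2)** A guard of $v$ is interior to $M(p_v)$. It lies in the triangle of no other vertex and of no other mark.
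- **(L3)** If $v$ has only one guard $g$, then $M(g)$ contains no connector.

**Proposition 3:** For rational $0\le\tau<1$ and every $K$, some wall of order $K$ with at most $700K^2e^{7\tau K}$ vertices has a layout. Its coordinates are rational, with bit length polynomial in $K$, and it is computable in time polynomial in its size.

**Proof:** See Appendix. $\blacksquare$

We will encode colorings by small displacements of the sides of the triangles. A connector enforces only an inequality between two displacements. Relation (4) acts as a conservation law that forces all these inequalities to be equalities.

**Proposition 4:** Fix a rational $0\le\tau<1$. Given a graph $G$ on $\nu$ vertices and an integer $1\le k\le\nu$, one can construct a set $\mathcal X$ and an integer $\gamma_0$ such that, for the map $M$,

$$\gamma(\mathcal X)\le\gamma_0\iff G\text{ is 3-colorable}.$$

Here $|\mathcal X|\le k^2\,2^{O(\tau k+\nu/k)}$, and the construction takes time polynomial in this bound and $\nu$.

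**Proof:** Partition the vertices of $G$ into groups $G_1,\dots,G_k$ of size at most $\lceil\nu/k\rceil$. Take a wall $W$ of order $4k$ with a layout from Proposition 3, and let $\gamma_0$ be its number of vertices.

*States.* For $1\le\alpha,\beta\le k$, put $(i,j)=(\alpha+\beta,\ \alpha-\beta+2k)$. Let $Z_{\alpha\beta}$ be the cycle formed by the rungs starting at $(i,j)$ and $(i+2,j)$ and the four vertical edges between their ends. Orient it arbitrarily. It meets $Z_{\alpha+1,\beta}$ and $Z_{\alpha,\beta+1}$ whenever these are defined. Each vertex of $W$ is on at most three of the cycles.

For a vertex $v$ of $W$, consider the subgraph of $G$ induced by the union of the sets $G_\alpha\cup G_\beta$ with $v\in Z_{\alpha\beta}$. A *state* of $v$ is a proper 3-coloring of this subgraph; an empty subgraph has one coloring. If some vertex has no state, output a fixed negative instance.

Call a choice of states *consistent* if, for all $\alpha,\beta$, the states along $Z_{\alpha\beta}$ agree on $G_\alpha\cup G_\beta$. The cycles having $\alpha$ as an index have a connected union, so a consistent choice gives $G_\alpha$ a single coloring. Every edge of $G$ lies within some $G_\alpha\cup G_\beta$. Hence a consistent choice exists exactly when $G$ is 3-colorable.

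*Flows.* Number the cycles $1,\dots,k^2$, and let $Q=9^{\lceil\nu/k\rceil}$. If cycle $c$ is $Z_{\alpha\beta}$, let $[\chi]_c\in\{0,\dots,Q-1\}$ be the base-3 code of the restriction of a state $\chi$ to $G_\alpha\cup G_\beta$. For an edge $e$ at $v$ and a state $\chi$ of $v$, define

$$\phi_{v,e}(\chi)=\sum_{c\,\ni\, e}\pm Q^c[\chi]_c,$$

with the plus sign when cycle $c$ leaves $v$ along $e$. Each cycle through $v$ enters once and leaves once, so

$$\sum_{e\ni v}\phi_{v,e}(\chi)=0.\tag{6}$$

Differences of codes are smaller than $Q$ in absolute value, and different cycles carry different powers of $Q$. Therefore a choice $(\chi_v)$ is consistent exactly when $\phi_{u,e}(\chi_u)+\phi_{v,e}(\chi_v)=0$ for all $e=uv$. By (6), these quantities always sum to zero over the edges. So consistency is equivalent to

$$\phi_{u,e}(\chi_u)+\phi_{v,e}(\chi_v)\le0\quad\text{for all }e=uv.\tag{7}$$

*Data points.* For a small $\varepsilon>0$, let $\mathcal X$ consist of the guards and the following points.

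For each state $\chi$ of $v$, include the point $p_{v,\chi}$ with

$$a_j(p_{v,\chi})=a_j(p_v)+\varepsilon\phi_{v,e}(\chi)/\omega_j\quad\text{when }e\text{ uses side }j,$$

and with $a_j$ unchanged on unused sides. This point exists by (4) and (6). These points form the *block* of $v$.

For each edge $e=uv$, fix an order of its ends, and suppose it uses side $j$ at $u$ and side $j'\ne j$ at $v$. For each value $t$ of $\phi_{u,e}$, include the point $q_{e,t}\in\Pi$ whose coordinates $j$ and $j'$ are

$$a_j(p_u)+\varepsilon(t-\tfrac12)/\omega_j\qquad\text{and}\qquad a_{j'}(p_v)+\varepsilon(\tfrac12-t)/\omega_{j'}.$$

Take $\varepsilon$ so small that all strict inequalities in the layout persist and each block point dominates its block. The layout coordinates and the flows have bit length polynomial in $\nu$, so this can also be arranged for $\varepsilon$. Each vertex has at most $Q^3$ states. Thus $|\mathcal X|\le5\gamma_0Q^3$, which is the stated bound.

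*Equivalence.* By (L1), the point $p_{u,\chi}$ dominates $q_{e,t}$ exactly when $\phi_{u,e}(\chi)<t$. Likewise, $p_{v,\chi'}$ dominates it exactly when $\phi_{v,e}(\chi')\le-t$. No other block dominates it. So a choice of one point from each block dominates all the $q_{e,t}$ exactly when (7) holds; for necessity, take $t=\phi_{u,e}(\chi_u)$. Such a choice always dominates the blocks and guards. Hence $\gamma\le\gamma_0$ if $G$ is 3-colorable.

Conversely, by (L2), a dominating set contains either a point of the block of $v$ or all guards of $v$. If it has at most $\gamma_0$ points, it consists of one block point or one lone guard for each $v$, and nothing else. Replace each lone guard by any point of the corresponding block. By (L3), all the $q_{e,t}$ remain dominated. So (7) holds, and $G$ is 3-colorable. $\blacksquare$

**Theorem 2:** Assume ETH. There is a constant $c_2>0$ such that, for every rational $0<\tau<1$, no algorithm computes the domination number for $N^\tau$ of $n$ points in a triangle in time $O^*(n^{c_2\tau^{-1}\log n})$.

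**Proof:** Apply Proposition 4 with $k=\lceil\sqrt{\nu/\tau}\,\rceil$. For all $\nu$ large in terms of $\tau$, we have $k\le\nu$ and $\log n\le c_0\sqrt{\tau\nu}$, with $c_0$ absolute. The construction time and the input length are $2^{o(\nu)}$. The supposed algorithm would therefore decide 3-colorability in time

$$2^{c_2\tau^{-1}(\log n)^2+o(\nu)}\le2^{c_2c_0^2\nu+o(\nu)}.$$

This contradicts ETH for $c_2=\delta_0/(2c_0^2)$. $\blacksquare$

**Corollary:** Assume ETH, and let $0<\tau<1$ be rational. Deciding whether $\gamma(\mathcal X)\le\gamma_0$ for $N^\tau$ in a triangle is in NP, but is neither in P nor NP-hard.

**Proof:** A dominating set is a certificate, and Theorem 2 excludes P. NP-hardness together with Theorem 1 would give a quasi-polynomial algorithm for 3-SAT. $\blacksquare$

## 5 The Multiple Triangle Case

In applications, the triangles form a Delaunay triangulation of a second finite set $\mathcal Y$, and (1) is applied within each triangle. Suppose all coordinates are rational and each data point is interior to one of the triangles. The triangulation and the barycentric coordinates are then computable in polynomial time. No arc joins different triangles, so Theorem 1 can be applied to each one, and its bounds hold with $\mathcal Y$ as part of the input. Theorem 2 already holds for $|\mathcal Y|=3$.

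## 6 Extension to Higher Dimensions

In a $d$-dimensional simplex, $N^\tau$ is defined by (1) with $d+1$ barycentric coordinates.

**Theorem 3:** For every fixed $d\ge3$ and rational $\tau>0$, deciding whether $\gamma(\mathcal X)\le\gamma_0$ for $N^\tau$ in a single $d$-simplex is NP-complete.

**Proof:** Membership in NP is clear. Apply Proposition 4 with $\rho\equiv1$ and $k=\nu$. In polynomial time it produces $O(\nu^2)$ points of $\Pi$, where $p$ dominates $q$ exactly when $q\ge p-\mathbf 1$. Send $p$ to the point whose first three coordinates are

$$\frac{1-(d-2)\kappa}{3}+\tau\kappa\Bigl(p_j-\frac13\Bigr),\qquad j=1,2,3,$$

and whose other $d-2$ coordinates equal $\kappa$. For a small rational $\kappa>0$ of polynomial bit length, every image has least coordinate $\kappa$. By (1), the catch digraph is unchanged. This is a polynomial reduction from 3-colorability. $\blacksquare$

### 6.1 Discussion

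The hardness statement of Ceyhan and Priebe (2005) for $N^\tau$ is thus correct from dimension three on. In the plane, the setting of their test, it fails for $\tau\ge1$ unless P $=$ NP, and for $\tau<1$ unless ETH fails. The earlier complexity results for catch digraphs that we know of concern other maps. They include NP-hardness of the general class cover problem (DeVinney (2003)) and tractability of the $r$-factor map in fixed dimension (see also Manukyan and Ceyhan (2017)). We know of no earlier proof of either an upper bound of the present kind or a lower bound for $N^\tau$.

The closest results concern undirected disk graphs in the hyperbolic plane. Kisfaludi-Bak (2020) solved Dominating Set there in time $n^{O(\log n)}$ for constant radius. He also proved an ETH lower bound of that order for Independent Set. Bläsius et al. (2024) solved Dominating Set in time $n^{O(r^{-1}\log n)}$ for radius $r=O(1)$, and Independent Set in time $n^{O(1+r^{-1}\log n)}$ for all $r$.

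The regions (5) have hyperbolic diameter of order $\tau$ for small $\tau$, so Theorem 1 in that range is a directed counterpart of these upper bounds. As $\tau\to1$, the regions become unbounded in the hyperbolic metric. Their overlap is then no longer uniformly bounded, and separate arguments are needed in both directions. These are Case 2 in the proof of Proposition 1 and the second layout in Proposition 3. They show that, unlike the exponent for Independent Set with large disks, the optimal exponent under ETH does not decay.

Several ideas are borrowed. From Kisfaludi-Bak (2020) come the isoperimetric bound on the number of layers, the use of a grid of logarithmic side, and the use of a flat slice in higher dimensions. Working with the Voronoi diagram of an unknown solution follows Marx and Pilipczuk (2015), in the dynamic programming form of Bläsius et al. (2024). Fundamental cycles are used as in Lipton and Tarjan (1979). Clusters of nearly equal objects, with cyclic inequalities that force equality, follow Marx (2007).

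All bounds here concern the worst case. The hard instances are tightly clustered, and no hardness is claimed for uniform samples. The constants are large, and finding a practical algorithm for $\tau\ge1$ remains open.

## 7 Appendix

### Proof of Proposition 1

**The case $\tau\ge1$.** Each $a^0(s)$ has a zero coordinate. Among the points with $a_j^0=0$, the values of $a^0_{j+1}$ (indices modulo 3) are distinct, since no two triangles are nested. Among these points, decrease $a^0_j$ by more when $a^0_{j+1}$ is larger. We show that, for small decrements, every cell meets $\partial T$.

If $a^0(s)$ has at least two zero coordinates, then $N^\tau(s)$ contains a vertex of $T$. Two triangles containing the same vertex would be nested. So this vertex belongs to $R(s)$.

Otherwise, say only $a_3^0(s)$ vanishes. Let $p=(a_1^0(s)+\xi,\ 1-a_1^0(s)-\xi,\ 0)$. Take $\xi>0$ so small that $p_2>a_2^0(s)$ and no $a^0_1(s')$ lies in $(a_1^0(s),p_1]$. For small decrements, $\delta_s(p)=a_3(s)<0$. Let $s'\ne s$. If $p\notin N^\tau(s')$, then $\delta_{s'}(p)>0$. If $p\in N^\tau(s')$, then $a_3^0(s')=0$ and $a_1^0(s')<a_1^0(s)$, so $\delta_{s'}(p)\ge a_3(s')>a_3(s)$. Hence $p\in R(s)$.

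**The case $1/4\le\tau<1$.** Write $S_{>i}$ for the union of the layers after $S_i$. We prove that $|S_{>i}|=O(|S_i|)$. Then $|S_{>i}|$ decreases geometrically, and there are $O(\log n)$ layers.

Let $U$ be the set of data points not dominated by $S\setminus S_{>i}$. As $S$ is minimum, it suffices to dominate $U$ by $O(|S_i|)$ data points. By symmetry, we consider only those $z\in U$ with $h(z)=z_3$, and we write $h=z_3$.

Associate with $s\in S_i$ the interval $[l(s),r(s)]=[a_1(s),1-a_2(s)]$, of length $\ell(s)$. Before the decrements, $\ell(s)\le3s_3$ and $a_3(s)\ge(1-\tau)s_3$. So we may assume

$$(1-\tau)\ell(s)\le4a_3(s).\tag{8}$$

Let $E$ be the set of endpoints of these intervals. Order $E$ so that each point is as far as possible from its predecessors (Gonzalez (1985)). Let $\sigma(t)$ be the distance from $t$ to its predecessors, with $\sigma=\infty$ for the first point. For any $\varrho>0$, the points with $\sigma\ge\varrho$ form an initial segment, and every point of $E$ is at distance less than $\varrho$ from it.

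Let $\mathbf e_1,\mathbf e_2$ be the first two unit vectors. For $j=1,2$, the segment $\pi(z+\theta\mathbf e_j)$, $0\le\theta\le3h$, runs within $T$ from $z$ to $\partial T$. By Lemma 1(a), it starts in a cell of $S_{>i}$. So it meets a cell of $S_i$. Lemma 1(a) now gives $s,s'\in S_i$ with

$$a(s)\le z+3h\mathbf e_2,\qquad a(s')\le z+3h\mathbf e_1.$$

In particular $a_3(s),a_3(s')\le h$. Since neither point dominates $z$,

$$l(s)\le z_1,\quad z_1-2h\le r(s)<z_1+h,\quad z_1<l(s')\le z_1+3h,\quad r(s')\ge z_1+h.\tag{9}$$

Put $J=[z_1-2h,z_1+3h]$.

*Case 1: $E\cap J$ has diameter at least $h/4$.* Taking $\varrho=h/8$ gives two distinct points of $E$ within $h/8$ of $J$, both with $\sigma\ge h/8$. The later one, $t$, satisfies $h/8\le\sigma(t)\le6h$ and $|t-z_1|\le4h$. Hence

$$\sigma(t)/6\le z_3\le8\sigma(t),\qquad|z_1-t|\le32\sigma(t).$$

Cover this rectangle by $O(1)$ squares of side $\sigma(t)/48$. The points under consideration in one square differ by at most $\sigma(t)/24\le h/4$ in each coordinate, so they dominate one another. Thus $O(|E|)$ data points suffice for Case 1.

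*Case 2: $E\cap J$ has diameter less than $h/4$.* By (9), both $r(s)$ and $l(s')$ lie in $J$, and hence in $[z_1-h/4,z_1+5h/4]$. Since $r(s')-l(s)\ge h$, either $l(s)$ or $r(s')$ lies outside $J$. The corresponding interval has length greater than $h$. By (8), some interval therefore has an endpoint $t$ and length $\ell$ with

$$t=z_1+\theta h,\qquad-\tfrac14\le\theta\le\tfrac54,\qquad(1-\tau)\ell/4\le h\le\ell.$$

There are at most $2|S_i|$ pairs $(t,\ell)$. For each, split the range of $\theta$ into six intervals of length $1/4$. Cover the range of $h$ by the six intervals $[(1-\tau)^{k+1}\ell,(1-\tau)^k\ell]$, $0\le k\le5$, which suffice because $(3/4)^5<1/4$. This divides the points into 36 groups.

Let $z$ have the largest $h$ in its group, and let $z'$ be another member, with parameters $\theta',h'$. Then $z'_3\ge(1-\tau)h$. Also

$$z_1'-z_1=\theta h-\theta'h'\ge\min(\theta-\theta',\theta)\,h\ge-h/4.$$

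Since $z_2=1-t-(1-\theta)h$, the same argument with $1-\theta$ gives $z_2'-z_2\ge-h/4$. So $z$ dominates its group, and $72|S_i|$ data points suffice for Case 2. $\blacksquare$

### Proof of Proposition 2

Put $k=2\mu_1(2w+1)+\mu_2$. Let $\mathcal U$ be the family of sets $(\mathcal X\cap P)\setminus N^\tau(B)$, where $B\subseteq\mathcal X$, $|B|\le k$, and $P$ is a union of at most $k$ intersections of three closed half-planes. Half-planes cut out $O(n^2)$ subsets of $\mathcal X$, which can be listed in polynomial time. So $\mathcal U$ can be listed in time $O^*(n^{O(k)})$.

For each $U\in\mathcal U$, maintain a set $g(U)\subseteq\mathcal X$ that dominates $U$, starting from $g(U)=U$. Whenever

$$U\subseteq U'\cup U''\cup N^\tau(A),\qquad U',U''\in\mathcal U,\quad A\subseteq\mathcal X,\quad|A|\le k,$$

replace $g(U)$ by $g(U')\cup g(U'')\cup A$ if that set is smaller. There are at most $n|\mathcal U|$ replacements, so the process stops in time $O^*(n^{O(k)})$. We show that then $|g(\mathcal X)|\le|S|$.

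Take a breadth-first forest of $H$ rooted at the vertices on $\partial T$, and add all but one of the edges on $\partial T$. This is a spanning tree. The remaining edges are dual to a spanning tree of the dual graph, in which the outer face is a leaf. Root the dual tree at the outer face. Each triangular face $f$ has at most two children.

Let $P_f$ be the union of $f$ and its descendants, all taken closed. This polygon is bounded by the fundamental cycle of the edge between $f$ and its parent. The cycle consists of at most $2w+1$ edges and possibly an arc of $\partial T$. So $P_f$ has at most $2w+5$ sides and is a union of at most $k$ triangles. Its boundary $\Sigma_f$ relative to $T$ lies in at most $2w+1$ edges. Define

$$B_f=\{s:C(s)\cap\Sigma_f\ne\emptyset\},\qquad I_f=\{s:C(s)\subseteq P_f\setminus\Sigma_f\},$$

and $U_f=(\mathcal X\cap P_f)\setminus N^\tau(B_f)$. Then $U_f\in\mathcal U$. By connectedness, $s\in B_f\cup I_f$ whenever $C(s)$ meets $P_f$.

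Let $f',f''$ be the children of $f$, with all sets empty for a missing child. The sets $I_{f'}$ and $I_{f''}$ are disjoint subsets of $I_f$. Put $A=I_f\setminus(I_{f'}\cup I_{f''})$. For $s\in A$, the set $C(s)$ meets $f$, $\Sigma_{f'}$ or $\Sigma_{f''}$, so $|A|\le k$. Moreover, $B_{f'}\cup B_{f''}\subseteq B_f\cup A$.

Take $x\in U_f\setminus N^\tau(A)$ and $s$ with $x\in C(s)$. As $s$ dominates $x$, it is not in $B_f\cup A$. So, say, $s\in I_{f'}$, and thus $x\in P_{f'}$. No point of $B_{f'}$ dominates $x$, so $x\in U_{f'}$. This proves

$$U_f\subseteq U_{f'}\cup U_{f''}\cup N^\tau(A).$$

By induction, $|g(U_f)|\le|I_f|$. For the child of the outer face, $U_f=\mathcal X$ and $I_f=S$. $\blacksquare$

### Proof of Proposition 3

We use the coordinates of (5) and call $y$ the height. The marks of *level $i$* are the guards and rung connectors of row $i$, together with the connectors between rows $i$ and $i+1$. There are at most $K^2$ rungs. Both constructions are explicit and rational, which gives the claims on bit length and running time.

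**First layout: $0\le\tau\le0.99$.** Row $i$ is placed at height $y_i$. Let $\rho_i$ be the value of $\rho$ there, and put $b_i=y_i-\rho_i$. Set $y_1=1$, and determine $y_{i+1}$ by

$$y_{i+1}+1.995\rho_{i+1}=b_i.$$

Then $b_i=b_{i+1}+2.995\rho_{i+1}$, and

$$\frac{\rho_{i+1}}{\rho_i}=\frac{1-\tau}{1+1.995\tau}\in[e^{-7\tau},1].$$

Put $D=4000\rho_1$ and $m_i=\lfloor D/(5.98\rho_i)\rfloor$. Since $4000(1/5.98-1/5.99)>1$, we have $D/m_i=2(3-\eta_i)\rho_i$ with $0.005<\eta_i\le0.01$. Represent the rung starting at $(i,j)$ by $m_i+1\le700e^{7\tau K}$ equally spaced points from $(jD,y_i)$ to $((j+1)D,y_i)$. Place the marks of level $i$ as follows.

- A rung connector is horizontally midway between its two vertices, at height $b_i+\eta_i\rho_i$.
- Each vertex has one guard, at that same height. It is directly below the vertex, except at a junction, where it is shifted by $2.5\rho_i$ away from the rung.
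- The connector between $(i,j)$ and $(i+1,j)$ has height $b_i$. It is shifted from $x=jD$ by $0.005\rho_{i+1}$, away from the rung of $(i+1,j)$.

By (5), rung connectors lie on the facing slanted sides of their triangles. A vertical connector lies on the base of the upper triangle and on the unused slanted side of the lower one. Guards are interior to their triangles.

The marks of level $i$ have heights in $[b_i,b_i+0.01\rho_i]$. Only triangles of rows $i$ and $i+1$ meet this band. Those of row $i+1$ reach height $b_i+0.005\rho_{i+1}$, which is below the guards and rung connectors. At height $b_i$ they have half-width $0.005\rho_{i+1}$, so they contain only the intended vertical connectors. Triangles of row $i$ have half-width at most $3\rho_i$, and each mark is more than $5\rho_i$ from the axis of every unintended one.

Finally, no mark dominates another. Marks of level $i$ have $\rho\le\rho_i$ and are at least $2.49\rho_i$ apart horizontally, so (5) excludes domination within a level. The triangle of such a mark has its top at height at most $b_i+2.01\rho_i<b_{i-1}$. Since $y-\rho$ increases in $y$ with slope $1-\tau\ge0.01$, its base has height at least $b_{i+1}+0.01\cdot1.995\rho_{i+1}$. This is above the next band. Hence (L1)–(L3) hold.

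**Second layout: $0.99<\tau<1$.** The ratio $\rho_{i+1}/\rho_i$ above tends to zero as $\tau\to1$. We now keep it equal to $1/3$. The rows then overlap heavily, and we place the marks in notches common to all lower rows. Put

$$\lambda=\frac{3\tau}{1-\tau}>297,\qquad b_i=3^{-i},\qquad D_i=2(\lambda-1)b_i,$$

so that $D_{i+2}>65b_i$. The rung starting at $(i,j)$ has *span* $[jD_0,(j+1)D_0]$. Spans in consecutive rows have disjoint interiors. Divide the span into $3^i\le e^{7\tau K}$ intervals of length $D_i$. For each interval $[\alpha,\alpha+D_i]$, place a vertex above its midpoint at height $b_i/(1-\tau)$. Its triangle is

$$y\ge b_i,\qquad y\le x-\alpha+2b_i,\qquad y\le\alpha+D_i-x+2b_i.\tag{10}$$

This triangle overhangs its interval by $b_i$ on each side. Moreover,

$$t\in D_i\mathbb Z\ \Longrightarrow\ \text{no triangle of row }i\text{ meets }\{y>|x-t|+2b_i\}.\tag{11}$$

Each mark of level $i$ receives an *anchor* $t\in D_{i+2}\mathbb Z$.

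- A rung connector is $(t,2b_i)$, where $t$ is the common endpoint of its two intervals.
- The connector between $(i,j)$ and $(i+1,j)$ is $(t\pm b_i/3,\,b_i)$, where $t=jD_0$. The shift is toward the rung of $(i+1,j)$.
- Each vertex has two guards $(t,1.05b_i)$. Their anchors are two of the eight points dividing its interval into ninths, chosen at distance at least $2D_i/3$ from $D_{i-1}\mathbb Z$. If an endpoint is in $D_{i-1}\mathbb Z$, take the points six and seven ninths from it. Otherwise take any two.

By (10), rung connectors lie on facing slanted sides. A vertical connector lies on the upper base and on the unused slanted side of the lower triangle. Guards are interior to their triangles.

A mark of level $i$ has $y\le2b_i<b_{i-1}$, so it misses all earlier rows. It has $y-|x-t|\ge2b_i/3>2b_{i+2}$, so by (11) it misses all rows from $i+2$ on. In rows $i$ and $i+1$, interval endpoints are multiples of $D_{i+2}>65b_i$, while overhangs and shifts are at most $b_i$. So a triangle in these rows can contain the mark only if its interval contains the anchor. These are exactly the intended triangles.

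It remains to show that a guard of level $i$, with anchor $t$, is not dominated by another mark $q$. Let $q$ have level $i'$, anchor $t'$ and height $y'\le2b_{i'}$. The triangle $M(q)$ lies between heights $(1-\tau)y'$ and $3y'$, and within horizontal distance $10y'/3$ of $t'$.

- If $i'\ge i+2$, then $3y'<b_i$, so $M(q)$ is below the guard.
- If $i-2\le i'\le i+1$, then $|t-t'|\ge D_{i+2}$. Indeed, for $i'=i$ the anchors are distinct multiples of $D_{i+2}$. For $i'=i\pm1$, the anchor $t'$ is outside the interior of the span containing $t$. For $i'=i-2$, it is a multiple of $D_i$, and $t$ is not. On the other hand, $10y'/3\le60b_i<D_{i+2}$.
- If $i'\le i-3$, then $t'\in D_{i-1}\mathbb Z$, so $|t-t'|\ge\frac43(\lambda-1)b_i$. For $M(q)$ to reach down to the guard, we need $y'\le1.05b_i/(1-\tau)=0.35(\lambda+3)b_i$. Then $10y'/3\le\frac76(\lambda+3)b_i<\frac43(\lambda-1)b_i$, since $\lambda>29$.

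Thus (L1) and (L2) hold, and (L3) is vacuous. $\blacksquare$
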